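# Self-Tuning Matrix Gaussian Mechanisms: The Optimal Price of Unknown Noise Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Directional noise can make the private release of a matrix far more accurate than i.i.d. noise, provided that the row and column directions are known in advance. We determine what it costs not to know them. For the mean of $N$ light-tailed $m\times n$ records, $m\ge n$, we give an $(\epsilon,\delta)$-differentially private mechanism that uses no public data and matches the best matrix Gaussian mechanism for the data distribution once $s=N\epsilon$ reaches $m\sqrt n$. The records need not be Gaussian, and their covariance need not be a Kronecker product. This threshold is optimal among all private mechanisms, while mechanisms that ignore the matrix shape need $s$ of order $mn$. For rank-one records, the form taken by per-example gradients of dense layers, we find the optimal squared-error ratio at every sample size. It passes through four phases: $s^2$, $(m^{3/2}/s)^{4/7}$, $m\sqrt n/s$ and $1$. The threshold theorem extends to tensors of any fixed order. All statements hold up to logarithmic factors.

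## 1 Introduction

Training a model on sensitive data involves releasing matrices, such as gradients, features and second moments. Differential privacy protects these releases by adding noise. With i.i.d. noise the error grows with the number of entries, even when the records concentrate near a few row and column directions.

The Matrix Gaussian Mechanism (MGM) of Yang *et al.* [1], following the MVG mechanism [2], gives the noise a row covariance and a column covariance. The thesis of both papers is that matrix structure buys utility that flattening throws away.

The right directions, however, are a property of the private data. The algorithm of [1] takes them as an input. Learning a general covariance on all $mn$ entries takes at least $mn$ records, which is often more than we have. The thesis therefore rests on a question: *can a private mechanism do as well as the best matrix Gaussian mechanism without being told the directions, and if not, how close can it come?*

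We answer this question. Let $s=N\epsilon$ and $m\ge n$. The *price of unknown directions* is the minimax squared error, measured in units of the error of the best-tuned MGM (Definition 4). For rank-one records we prove that, up to logarithmic factors, it equals

$$
\kappa^\star=\begin{cases}
s^2, & 1\le s\le m^{1/3},\\
(m^{3/2}/s)^{4/7}, & m^{1/3}\le s\le m^{1/3}n^{7/6},\\
m\sqrt n/s, & m^{1/3}n^{7/6}\le s\le m\sqrt n,\\
1, & s\ge m\sqrt n .
\end{cases}\tag{1}
$$

One principle explains the formula: an output with $t$ columns can adapt its noise to about $s/\sqrt t$ private row directions, and no more. The exponent $4/7$ arises because releasing fewer columns allows more directions to be used.

Our contributions are as follows. First, we give a self-tuning MGM that attains price $1$ for $s\ge m\sqrt n$, for records of any rank and for tensors. Second, we combine it with sketching to attain all of (1) for rank-one records. Third, we prove the matching lower bound against every private mechanism. Finally, we show that flattening raises the threshold from $m\sqrt n$ to $mn$, which makes the thesis of [1], [2] a theorem.

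## 2 Related Work

### 2.1 Primitive Mechanisms

When the records may fill a whole Frobenius ball, the privacy of Gaussian noise depends only on its smallest variance, so directional noise cannot help (see [3]). The gain comes from anisotropic records. For a known sensitivity set, the best Gaussian noise is studied in [4], [5]. For anisotropic vectors, see Aumüller *et al.* [6] and Dagan *et al.* [7]. The latter obtain the optimal rate for known covariance, and for unknown covariance they adapt to its diagonal.

Closest to our mechanism is covariance-aware mean estimation [8]–[10], which adds Gaussian noise with a stable but unpublished covariance. We borrow that idea. Applied to flattened matrices, those algorithms need $s$ of order at least $mn$.

We also use the Gaussian sampling mechanism [11], propose-test-release [12], geodesic convexity of Kronecker models [13], and the stability of strongly convex minimization [14], which was used for privacy on manifolds in [15]. The two-sided sketch of Section 5 is that of [16]; see [17] for private sketching with isotropic noise.

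### 2.2 Learning with Differential Privacy

DP-SGD [18] clips and perturbs gradients isotropically. Recent variants change the clipping geometry using gradient statistics [19] or Kronecker-factored preconditioners [20], [21]. We are not aware of earlier bounds on how well such a geometry can be learned from matrix records. For covariance matrices, [22] gives trace- and tail-sensitive Frobenius bounds, and [23] gives a lower bound of order $m^{3/2}$ on the sample size for spectral estimation.

Our lower bound starts from fingerprinting [24] in its score form [25]; see [26] for a version with covariance parameters. The new step is to chain these inequalities through the eigenspaces of the data using log-determinants.

## 3 Preliminaries

### 3.1 Differential Privacy

Two datasets of $N$ records are *adjacent* if they differ in one record. A law $\mu$ is *$(\epsilon,\delta)$-close* to $\mu'$ if $\mu(\mathcal O)\le e^\epsilon\mu'(\mathcal O)+\delta$ for every event $\mathcal O$.

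**Definition 1 (Differential privacy).** A mechanism is $(\epsilon,\delta)$-differentially private if, for every ordered pair of adjacent datasets, its output law on the first is $(\epsilon,\delta)$-close to its output law on the second.

We use basic adaptive composition in the following form. The parameters of successive steps add up, provided each conditional law is close for almost every history generated by the first dataset. This follows by integrating $\mu(\mathcal O\mid y)\le\min\{1,e^{\epsilon}\mu'(\mathcal O\mid y)\}+\delta$ over the history $y$.

### 3.2 Relevant Definitions and Lemmas

Records lie in $\mathbb R^{d_1}\otimes\cdots\otimes\mathbb R^{d_k}$, where $d_1\ge\dots\ge d_k$ and $k\ge 2$ is fixed. For $k=2$ they are $m\times n$ matrices. The query is the mean $\bar X=\frac1N\sum_iX_i$. Throughout, $\epsilon\le1$ and $s\ge1$.

**TABLE 1: Notations**

| Symbol | Meaning |
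|---|---|
| $D,\ m,\ n$ | $\prod_jd_j,\quad d_1,\quad \min\{d_1,D/d_1\}$ |
| $s,\ \Lambda,\ \alpha$ | $N\epsilon,\quad \ln(8ND/\delta),\quad \epsilon/(24\Lambda)$ |
| $\lvert\cdot\rvert$ | Euclidean or Frobenius norm |
| $\lVert\cdot\rVert_*,\ \lVert\cdot\rVert_p$ | nuclear norm, $L_p$ norm of a random variable |
| $\operatorname{dist}(A,A')$ | $\lvert\ln(A^{-1/2}A'A^{-1/2})\rvert$ for $A,A'\succ0$ |
| $a\lesssim b$ | $a\le C\Lambda^Cb$, with $C$ depending only on $k$ and $L$ |
| $a\approx b$ | $a\lesssim b$ and $b\lesssim a$ |

**Definition 2 (Regular distribution).** Fix a constant $L\ge1$. The law $P$ of $X$ is *regular* if $\|\langle V,X\rangle\|_p\le Lp\,\|\langle V,X\rangle\|_2$ for all $V$ and all $p\ge2$.

A polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_p\le(p-1)\|f\|_2$ for $p\ge 2$ [27]. Hence Gaussian records, and outer products $ab^\top$ of jointly Gaussian vectors, are regular with $L=1$. Linear maps preserve regularity.

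**Definition 3 (Benchmark).** For $M\succ0$ let $c_x(M)=\operatorname{tr}(M)\,x^\top M^{-1}x$. Define
$$\Gamma(P)^2=\inf_{A_1,\dots,A_k\succ0}\ \mathbb E\,c_X(A_1\otimes\cdots\otimes A_k).$$

For matrices, the quantity minimized is $\operatorname{tr}A\,\operatorname{tr}B\ \mathbb E|A^{-1/2}XB^{-1/2}|^2$. Suppose we clip in the norm $|A^{-1/2}\cdot B^{-1/2}|$ at a radius that leaves typical records intact, and add matrix Gaussian noise with covariances $A,B$. The squared error is this quantity divided by $s^2$, up to logarithms. Thus $\Gamma(P)^2/s^2$ is the error of the MGM tuned with full knowledge of $P$. Note also that $c_x(M)\ge|x|^2$.

**Definition 4 (Price of unknown directions).** Let
$$\kappa=s^2\,\inf_{\mathbf M}\ \sup_{P}\ \mathbb E\,|\mathbf M(X_1,\dots,X_N)-\bar X|^2 .$$
Here $\mathbf M$ ranges over all $(\epsilon,\delta)$-differentially private mechanisms, $P$ ranges over regular laws with $\Gamma(P)\le1$, and the records are i.i.d. from $P$. For $k=2$, define $\kappa_1$ in the same way with $P$ supported on matrices of rank at most one.

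**Lemma 1 (Tails).** *Let $X$ be regular, $T$ linear, $c=|TX|^2$ and $v=\mathbb Ec$. For $p\ge2$,*
$$\|\sqrt c\|_p\le Lp\sqrt v,\qquad \Pr[c>(eLp)^2v]\le e^{-p},\qquad \Pr[c\ge v/2]\ge\beta:=\tfrac14(4L)^{-4}.$$

*Proof.* For the first bound, apply the triangle inequality in $L_{p/2}$ to the sum of the squared coordinates of $TX$. The second is Markov's inequality. The third is the Paley–Zygmund inequality, using the first with $p=4$. □

**Lemma 2 (Gaussian matrices).** *Let $q\ge128d\Lambda$. The singular values of a $q\times d$ matrix with i.i.d. $\mathcal N(0,1/q)$ entries lie in $[1/2,3/2]$, except with probability $2e^{-4\Lambda}$.*

*Proof.* By [28], they lie within $\sqrt{d/q}+u$ of $1$, except with probability $2e^{-qu^2/2}$. Take $u=1/4$. □

**Lemma 3 (Two basic releases).** *In each case the first law is $(\epsilon/4,e^{-\Lambda})$-close to the second.*

*(a) $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu',\Sigma')$, if $\operatorname{dist}(\Sigma,\Sigma')\le\alpha$ and $|\Sigma^{-1/2}(\mu-\mu')|\le\alpha$.*

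*(b) The laws of $a+\zeta$ and $a'+\zeta$, if $|a-a'|\le\alpha$ and $\zeta$ has density proportional to $e^{-2\Lambda|z|}$ on $[-1,1]$.*

*Proof.* (a) After an affine change of variables, the laws are $\mathcal N(0,I)$ and $\mathcal N(v,\operatorname{diag}(e^{h_i}))$ with $|v|,|h|\le\alpha\le1/48$. At $g\sim\mathcal N(0,I)$ the log-likelihood ratio is
$$\tfrac12\sum_i\big[e^{-h_i}(g_i-v_i)^2-g_i^2+h_i\big].$$
Its mean lies in $[0,\alpha^2]$. Its variance is $\sum_i[\frac12(e^{-h_i}-1)^2+e^{-2h_i}v_i^2]\le2\alpha^2$. It has degree two, so its $L_\Lambda$ norm is at most $2\alpha\Lambda$. It therefore exceeds $2e\alpha\Lambda\le\epsilon/4$ with probability at most $e^{-\Lambda}$.

(b) On the common support, the density ratio is at most $e^{2\Lambda\alpha}\le e^{\epsilon/4}$. The remaining mass is at most $\Pr[\zeta>1/2]\le e^{-\Lambda}$. □

**Lemma 4 (Utility subspaces).** *For matrix records, any $W_1,W_2$ and any $A,B\succ0$, the law $P'$ of $W_1XW_2^\top$ satisfies*
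$$\Gamma(P')^2\le|W_1A^{1/2}|^2\,|W_2B^{1/2}|^2\ \mathbb E|A^{-1/2}XB^{-1/2}|^2 .$$

*Proof.* Use $A'=W_1AW_1^\top+uI$ and $B'=W_2BW_2^\top+uI$. The matrices $A'^{-1/2}W_1A^{1/2}$ and $B'^{-1/2}W_2B^{1/2}$ are contractions. Let $u\downarrow0$. □

So our upper bounds also cover the weighted task $W_1\bar XW_2^\top$ of [1]: one runs the mechanism on the transformed records.

## 4 Self-Tuning Matrix Gaussian Mechanism

The mechanism receives one scalar $\gamma>0$, which plays the role of the usual clipping threshold. It receives no directions. Its internal parameters are
$$q=\lceil128n\Lambda\rceil,\qquad \eta=\frac{\beta\alpha}{4\Lambda\sqrt q},\qquad r=\frac{\beta N\eta}{2k}\approx\frac{s}{\sqrt n},\qquad K=\frac2\alpha,$$
$$R^2=e^29^kC_1\Lambda^2\gamma^2,\qquad \sigma=\frac{6R}{N\alpha},\qquad\text{where } C_1=\frac{800e^{2k+6}L^2}{\beta}.$$

**Algorithm 1: Self-Tuning MGM**

1. Let $A_1,\dots,A_k\succ0$, with $M=A_1\otimes\dots\otimes A_k$, minimize
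$$F(A_1,\dots,A_k)=\frac1N\sum_{i}\ln\Big(1+\frac{\beta\,c_{X_i}(M)}{\gamma^2}\Big)+\frac\beta r\sum_j|\ln A_j|^2 .$$
2. For each $j$ with $d_j\le n$, draw $g_1,\dots,g_q\sim\mathcal N(0,A_j)$ and set $\tilde A_j=\frac1q\sum_lg_lg_l^\top$. For $d_j>n$, set $\tilde A_j=A_j$. Let $\tilde M=\tilde A_1\otimes\dots\otimes\tilde A_k$.
3. Set $T=e^{\zeta_1}\operatorname{tr}\tilde M$ and $S=\tilde M/T$.
4. Set $\phi_i=\min\{1,(X_i^\top S^{-1}X_i/R^2)^\Lambda\}$ and $\Phi=\sum_i\phi_i$. If $\ln(1+\Phi/K)+\zeta_2>2$, return $0$.
5. Return $\frac1N\sum_i(1-\phi_i)X_i+\sigma S^{1/2}G$, where $G\sim\mathcal N(0,I_D)$.

Here $\zeta_1,\zeta_2$ are independent copies of the noise in Lemma 3(b). Only the first mode can have $d_j>n$, and in that case $D/d_1=n$. Thus small factors are replaced by private copies, while a large factor stays hidden and is seen only through $n$ columns of noise.

**Lemma 5 (Stability).** *The minimizer in Step 1 exists and is unique. The minimizers for adjacent datasets satisfy $\sum_j\operatorname{dist}(A_j,A_j')\le\eta$, and $c_x(M')\le e^{2\eta}c_x(M)$ for every $x$.*

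*Proof.* Join any two tuples by the curves $A_j(u)=A_j^{1/2}e^{uH_j}A_j^{1/2}$, $u\in[0,1]$, where $H_j=\ln(A_j^{-1/2}A'_jA_j^{-1/2})$. Put $h=\sum_j|H_j|$. The positive definite cone has nonpositive curvature [29, Ch. 6], which gives
$$|\ln A_j(u)|^2\le(1-u)|\ln A_j|^2+u|\ln A_j'|^2-u(1-u)|H_j|^2.\tag{2}$$

The product of the curves is $M(u)=M^{1/2}e^{uH}M^{1/2}$, where $H$ is the Kronecker sum of the $H_j$. The eigenvalues of $H$ lie in $[-h,h]$. Hence both $\operatorname{tr}M(u)$ and $x^\top M(u)^{-1}x$ are nonnegative combinations of exponentials $e^{\theta u}$ with $|\theta|\le h$. For $x\ne0$, it follows that $\ln c_x(M(u))$ is convex and $2h$-Lipschitz in $u$. The same then holds for each loss $\ln(1+\beta c_x(M(u))/\gamma^2)$.

The function $F$ is continuous with compact sublevel sets. By (2) it is strictly convex along these curves, so it has a unique minimizer.

Now let $A,A'$ minimize the objectives $F,F'$ of adjacent datasets. Letting $u\downarrow0$ in the convexity inequality gives $F(A')-F(A)\ge\frac\beta r\sum_j|H_j|^2$. The same bound holds for $F'(A)-F'(A')$. When the two are added, all terms cancel except the losses of the two differing records. Thus
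$$\frac{2\beta h^2}{kr}\le\frac{4h}N,$$
so $h\le\eta$. The bound on $c_x$ is the Lipschitz property above. □

**Theorem 1 (Privacy).** *Algorithm 1 is $(\epsilon,\delta)$-differentially private on all datasets.*

*Proof.* Fix an ordered adjacent pair, and mark quantities for the second dataset with primes. We show that each of Steps 2–5 is $(\epsilon/4,e^{-\Lambda})$-close, given the earlier releases. This suffices because $4e^{-\Lambda}\le\delta$.

*Step 2.* Release all the draws $g_l$. They form one centered Gaussian vector. Its two possible covariances are at distance at most $\sqrt q\,\eta\le\alpha$, so Lemma 3(a) applies.

*Step 3.* Given the draws, $\tilde M$ depends on the data only through the hidden factor, if there is one. Hence
$$e^{-\eta}\tilde M\preceq\tilde M'\preceq e^\eta\tilde M,\qquad\operatorname{dist}(\tilde M,\tilde M')\le\sqrt n\,\eta\le\alpha.\tag{3}$$
So $\ln\operatorname{tr}\tilde M$ changes by at most $\eta$, and Lemma 3(b) covers the release of $T$. Given $T$, (3) also holds for $S,S'$.

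*Step 4.* For unchanged records, $e^{-\Lambda\eta}\phi_i\le\phi_i'\le e^{\Lambda\eta}\phi_i$. Hence $\Phi'\le e^{\Lambda\eta}\Phi+1$, and symmetrically. The statistic $\ln(1+\Phi/K)$ thus changes by at most $\Lambda\eta+1/K\le\alpha$, and Lemma 3(b) applies.

*Step 5.* If the first dataset passes the test, then $\ln(1+\Phi/K)\le3$, so $\Phi\le20K$. Summing over the unchanged records,
$$\sum_i|\phi_i-\phi_i'|\le2\Lambda\eta\cdot20K\le1.$$
Any record $x$ with nonzero weight in either run has $|S^{-1/2}x|\le e^{\eta/2}R\le2R$. Including the two differing records, the weighted means differ by at most $6R/N=\alpha\sigma$ in the norm $|S^{-1/2}\cdot|$. Lemma 3(a) and (3) finish the proof. □

The mechanism competes with every MGM whose factors lie within distance $\sqrt r$ of the identity.

**Theorem 2 (Oracle inequality).** *Let $P$ be regular. Suppose some $M^*=A_1^*\otimes\dots\otimes A_k^*$ satisfies $\mathbb Ec_X(M^*)\le\gamma^2$ and $|\ln A_j^*|^2\le r$ for all $j$. Then the output $\hat X$ of Algorithm 1 satisfies*
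$$\mathbb E|\hat X-\bar X|^2\lesssim\gamma^2/s^2.$$

*Proof.* Rescale so that $\gamma=1$. Then $\mathbb E|X|^2\le1$.

When the test passes, the noise has expected squared norm $\sigma^2\operatorname{tr}S\le e\sigma^2\lesssim s^{-2}$. The weights move the mean by at most $20K\max_i|X_i|/N$. Lemma 1 with $p=\Lambda$ gives $\mathbb E\max_i|X_i|^2\lesssim1$, so this also contributes $\lesssim s^{-2}$.

Failure of the test contributes at most $16L^2\sqrt{\Pr[\text{fail}]}$, by Cauchy–Schwarz and Lemma 1. Let $N_0=\lceil40\Lambda/\beta\rceil$. If $N<N_0$, then $s\lesssim1$ and we are done. Otherwise it suffices to show $\Pr[\text{fail}]=O(N^{-4})$.

Write $v(M)=\int c_x(M)\,dP(x)$. Split the records into groups with sizes between $N_0$ and $2N_0$. For a group $I$, let $M_I$ be the result of Step 1 after the records in $I$ are replaced by zeros. Since $4N_0\eta\le\ln2$, Lemma 5 shows that $c_x(M)$ and $c_x(M_I)$ are within a factor $2$ for every $x$. So are $v(M)$ and $v(M_I)$.

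The records in $I$ are independent of $M_I$. Lemma 1 and the Chernoff bound give two facts:

- Each $i\in I$ has $c_{X_i}(M_I)\le(5eL\Lambda)^2v(M_I)$, except with probability $e^{-5\Lambda}$.
- At least a fraction $\beta/2$ of the group has $c_{X_i}(M_I)\ge v(M_I)/2$, except with probability $e^{-5\Lambda}$.

Also $\mathbb E\prod_i(1+\beta c_{X_i}(M^*))\le e^{\beta N}$. By Markov's inequality, $F(A^*)\le(k+2)\beta$ except with probability $e^{-\beta N}$.

All these events hold together with probability $1-O(N^{-4})$. In that case
$$\frac\beta2\ln\Big(1+\frac{\beta v(M)}8\Big)\le F(A)\le F(A^*)\le(k+2)\beta .$$
Thus $v(M)\le8e^{2k+4}/\beta$, and
$$\max_ic_{X_i}(M)\le4(5eL\Lambda)^2v(M)\le C_1\Lambda^2 .$$

By Lemma 2, $\frac14A_j\preceq\tilde A_j\preceq\frac94A_j$ for all $j$, with probability $1-O(N^{-4})$. Then $X_i^\top S^{-1}X_i\le e\,9^kc_{X_i}(M)\le R^2/e$ for all $i$. So $\Phi\le Ne^{-\Lambda}\le1$, and the test passes. □

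**Corollary 1.** *Given $\Gamma_0>0$, run Algorithm 1 with $\gamma^2=2\Gamma_0^2\prod_j(1+d_j/r)$. For every regular $P$ with $\Gamma(P)\le\Gamma_0$,*
$$\mathbb E|\hat X-\bar X|^2\lesssim\frac{\Gamma_0^2}{s^2}\prod_{j=1}^k\Big(1+\frac{d_j\sqrt n}s\Big).$$

*Proof.* Choose factors $B_j\succ0$ of trace one with $\mathbb Ec_X(\bigotimes_jB_j)\le2\Gamma_0^2$. Put $A_j^*=I+rB_j$. Since $\ln^2(1+x)\le x$ for $x\ge0$, we have $|\ln A_j^*|^2\le r$. Since $A_j^*\succeq rB_j$ and $\operatorname{tr}A_j^*=d_j+r$, we have $\mathbb Ec_X(M^*)\le\gamma^2$. Apply Theorem 2. □

## 5 Rank-One Records

The mean of rank-one records with a small benchmark has rapidly decaying singular values. We can therefore release thin sketches of it, which expose the hidden factor through fewer columns.

**Theorem 3.** *For every integer $t\ge1$,*
$$\kappa_1\lesssim\Big(1+\frac{m\sqrt t}s\Big)\Big(1+\frac{t^{3/2}}s\Big)+\frac{s^2}{t^3}.$$

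*Proof.* Let $t_1=\lceil128t\Lambda\rceil$, $t_2=\lceil128t_1\Lambda\rceil$ and $\omega=4e\Lambda$. If $t_2>n$, then $n\lesssim t$ and Corollary 1 suffices. Otherwise we use the following mechanism.

**Algorithm 2: Sketched Self-Tuning MGM**

1. Draw $\Omega\in\mathbb R^{n\times t_1}$ with i.i.d. $\mathcal N(0,1/t_1)$ entries, and $\Psi\in\mathbb R^{t_2\times m}$ with i.i.d. $\mathcal N(0,1/t_2)$ entries.
2. Run the mechanism of Corollary 1 on the records $X_i\Omega$, and again on the records $\Psi X_i$. Use $\Gamma_0=\sqrt2\,\omega$ and budget $(\epsilon/2,\delta/2)$ in each run. Write the outputs as $Y_1=\bar X\Omega+Z_1$ and $Y_2=\Psi\bar X+Z_2$.
3. From $Y_1$, compute $O\in\mathbb R^{m\times t_1}$ with orthonormal columns whose span contains the columns of $Y_1$.
4. Return the projection of $\hat X=O(\Psi O)^+Y_2$ onto the Frobenius ball of radius $L\omega$.

Privacy follows by composition. For utility, fix $A,B\succ0$ of trace one with $\mathbb E|A^{-1/2}XB^{-1/2}|^2\le2$.

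*Singular value decay.* Put $H=A^{-1/2}\bar XB^{-1/2}$. The nuclear and Frobenius norms agree on rank-one matrices, so $\mathbb E\|H\|_*^2\le2$. Weyl's inequality for products gives
$$\sigma_{3j-2}(\bar X)\le\sigma_j(A^{1/2})\,\sigma_j(H)\,\sigma_j(B^{1/2})\le\|H\|_*/j^2 .$$
Hence $\sigma_i(\bar X)\le9\|H\|_*/i^2$. Let $V\in\mathbb R^{n\times t}$ hold the top right singular vectors of $\bar X$, and set $\bar X_t=\bar XVV^\top$. Then
$$\mathbb E|\bar X-\bar X_t|^2\le54/t^3.\tag{4}$$

*Good events.* Let $\Pi=I-OO^\top$. The matrix $\Omega$ is independent of $\bar X$, and $\Psi$ is independent of $(\bar X,O)$. By Lemmas 1 and 2, the following all hold with probability $1-O(N^{-4})$:

- (a) $|B^{1/2}\Omega|\le\omega$ and $|\Psi A^{1/2}|\le\omega$;
- (b) $|(\bar X-\bar X_t)\Omega|\le\omega|\bar X-\bar X_t|$ and $|\Psi\Pi\bar X|\le\omega|\Pi\bar X|$;
- (c) all singular values of $V^\top\Omega$ and $\Psi O$ are at least $1/2$;
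- (d) $|\bar X|\le L\omega$.

The output is bounded, so by Cauchy–Schwarz the complementary event contributes $\lesssim N^{-2}$ to the error.

Under (a), Lemma 4 shows that both sketched laws have benchmark at most $\sqrt2\,\omega$. Corollary 1, applied conditionally on $\Omega$ and $\Psi$, gives
$$\mathbb E\big[(|Z_1|^2+|Z_2|^2)\mathbf 1_{(a)}\big]\lesssim\frac1{s^2}\Big(1+\frac{m\sqrt t}s\Big)\Big(1+\frac{t^{3/2}}s\Big).\tag{5}$$

*Reconstruction.* Assume (a)–(d). Then $\bar X_t=\bar X_t\Omega(V^\top\Omega)^+V^\top$. Since $\Pi Y_1=0$, we also have $\Pi\bar X_t\Omega=-\Pi\big(Z_1+(\bar X-\bar X_t)\Omega\big)$. Hence
$$|\Pi\bar X|\le(1+2\omega)|\bar X-\bar X_t|+2|Z_1|.$$
Next, $\hat X=OO^\top\bar X+O(\Psi O)^+(\Psi\Pi\bar X+Z_2)$, so
$$|\hat X-\bar X|\le(1+2\omega)|\Pi\bar X|+2|Z_2|.$$
By (d), the final projection does not increase the error. Combining these bounds with (4) and (5) proves the theorem. □

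## 6 Privacy and Utility

We now show that no private mechanism does better. In this section and the next, assume $\delta\le\epsilon/(100D)$. Padding records with zeros preserves regularity and rank and does not increase $\Gamma$. Lower bounds therefore pass from smaller shapes to larger ones.

### 6.1 Lower Bound

**Lemma 6.** $\kappa_1\ge1/768$.

*Proof.* Take scalar records equal to $1$ with probability $p$ and to $1/2$ otherwise. These laws are regular and have $\Gamma\le1$. Draw $p$ uniformly from $[0,1]$. The number $c$ of ones is then uniform on $\{0,\dots,N\}$, and their positions are uniform given $c$.

Let $h=\lceil1/(2\epsilon)\rceil$, so that $h\le1/\epsilon$ and $h\le(N+1)/2$. Let $\pi_c$ be the probability, given $c$, of an error of at least $h/(4N)$. Datasets with counts $c$ and $c+h$ can be coupled to differ in $h$ records, and their means differ by $h/(2N)$. Group privacy gives $1-\pi_c\le e\,\pi_{c+h}+0.03$. Thus $\pi_c+\pi_{c+h}\ge1/3$, and the average of $\pi_c$ is at least $1/12$. The risk is at least $h^2/(192N^2)\ge1/(768s^2)$. □

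The next lemma is the standard score inequality, in the form we need.

**Lemma 7 (Score bound).** *Let $Y_1,\dots,Y_N$ be i.i.d. Let $F$ be an $(\epsilon,\delta)$-differentially private function of them, with values in a space of dimension at most $m^2$ and with $|F|\le F_0$. Suppose $\mathbb E\psi(Y_1)=0$ and $\mathbb E\langle V,\psi(Y_1)\rangle^2\le\nu^2|V|^2$ for all $V$. Then*
$$\mathbb E\Big\langle F,\sum_i\psi(Y_i)\Big\rangle\le4s\nu F_0 .$$

*Proof.* Let $\xi=\langle F,\psi(Y_i)\rangle$. Define $\xi'$ in the same way, but compute $F$ with $Y_i$ replaced by an independent copy. Then $\mathbb E\xi'=0$ and $\mathbb E|\xi'|\le\nu F_0$.

Condition on both datasets and apply privacy to the positive and negative parts, which are bounded by $F_0|\psi(Y_i)|$. This gives
$$\mathbb E\xi\le e^\epsilon\mathbb E\xi'_+-e^{-\epsilon}\mathbb E\xi'_-+2\delta F_0\mathbb E|\psi(Y_i)|\le(\sinh\epsilon+2\delta m)\nu F_0\le4\epsilon\nu F_0 .$$
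Sum over $i$. □

**Theorem 4 (Lower bound).** *If $t\le n$ is a positive integer with $mt^{7/2}\le s^3$, then $\kappa_1\gtrsim m\sqrt t/s$.*

The records in the proof fluctuate mostly in a hidden subspace of dimension about $s/\sqrt t$. Privacy forces error inside this subspace. Privacy also prevents the error from favoring the subspace, so comparable error must appear in all $m$ directions.

*Proof.* Since $t\le m$, the hypothesis gives $t^{3/2}\le s$. Put
$$w=\big\lceil8s\log_2(2m)/\sqrt t\,\big\rceil .$$
Then $w\approx s/\sqrt t$, $w\ge8t$, $w\le24\Lambda N$ and $mt^2\le w^3$.

Let $C_2$ be a large absolute constant. If $s<C_2$ or $m<C_2\Lambda w$, then $m\sqrt t/s\lesssim1$ and Lemma 6 suffices. Otherwise let $w_j=2^jw$, and let $J\ge1$ be the largest index with $w_J\le m$. We use records of shape $w_J\times t$.

*Step 1: the prior.* Set $\lambda_i=1$ for $i\le w$, and $\lambda_i=4^{-j}$ for $w_{j-1}<i\le w_j$. Then $\sum_i\lambda_i\le2w$ and $\sum_i\sqrt{\lambda_i}=w(1+J/2)$.

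Let $U=(u_1,\dots,u_{w_J})$ be a Haar orthogonal matrix. Independently, let $\Theta\in\mathbb R^{w_J\times t}$ have i.i.d. $\mathcal N(0,1/w)$ entries. Given $(U,\Theta)$, a record is
$$X=ab^\top,\qquad a=\Theta b+\sum_i\sqrt{\lambda_i}\,g_iu_i,$$
where $b\in\mathbb R^t$ and $g\in\mathbb R^{w_J}$ are independent standard Gaussian vectors. This law is regular, has rank one, and has mean $\Theta$. We regard the pairs $(a,b)$ as the private data.

We claim that every bounded $(\epsilon,\delta)$-differentially private estimator $\hat\Theta$ satisfies
$$\mathbb E|Z|^2\ge t2^J/144,\qquad\text{where } Z=\hat\Theta-\Theta.\tag{6}$$
Let $U_j$ consist of the first $w_j$ columns of $U$. With $\tau=1/144$, define
$$Z_j=U_j^\top Z,\qquad S_j=2^j\tau I_t+Z_j^\top Z_j .$$
The test functions below are bounded with bounded derivatives, and the data have Gaussian densities. This justifies differentiating under the integrals.

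*Step 2: error in the leading subspace.* Let $F(Z_0)=Z_0S_0^{-1}$. Its singular values are at most $1/(2\sqrt\tau)=6$, so $|F|\le6\sqrt t$. Its divergence in $Z_0\in\mathbb R^{w\times t}$ is
$$\operatorname{div}F=\big(w-\operatorname{tr}(Z_0S_0^{-1}Z_0^\top)\big)\operatorname{tr}S_0^{-1}-|Z_0S_0^{-1}|^2\ge(w-t-1)\operatorname{tr}S_0^{-1}\ge\frac w2\operatorname{tr}S_0^{-1}.$$

Condition on $U$ and integrate by parts in $\Theta_0=U_0^\top\Theta$. The score of the prior is $-w\Theta_0$. The score of one record is $\psi=(g_1,\dots,g_w)^\top b^\top$, which has identity covariance. Writing $\sum\psi$ for the sum over records, we obtain
$$\mathbb E\operatorname{div}F=\mathbb E\Big\langle F,\sum\psi-w\Theta_0\Big\rangle\le6\sqrt t\,(4s+w\sqrt t)\le12wt .$$
Here we used Lemma 7 conditionally on $(U,\Theta)$, and $\mathbb E|\Theta_0|\le\sqrt t$. So $\mathbb E\operatorname{tr}S_0^{-1}\le24t$. By concavity of the logarithm,
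$$\mathbb E\ln\det S_0\ge-t\ln24.\tag{7}$$

*Step 3: passing from one scale to the next.* Fix $1\le j\le J$ and let $Q=Z_jS_j^{-1}Z_j^\top$. This matrix has rank at most $t$ and eigenvalues in $[0,1]$, so $|Q|\le\sqrt t$. Let $i$ range over $(0,w_{j-1}]$ and $l$ over $(w_{j-1},w_j]$. Put $\Delta=\sum_iQ_{ii}-\sum_lQ_{ll}$. The definition of $S_j$ gives
$$\operatorname{tr}(S_j^{-1}S_{j-1})=(t+\Delta)/2.\tag{8}$$

For a pair $(i,l)$, rotate two columns of $U$:
$$(u_i,u_l)\mapsto(u_i\cos\theta+u_l\sin\theta,\ -u_i\sin\theta+u_l\cos\theta).$$
For a fixed output $\hat\Theta$, this leaves $S_j$ unchanged. So the derivative of $Q_{il}$ at $\theta=0$ is $Q_{ll}-Q_{ii}$. The score of one record for this rotation is
$$\psi_{il}=\big(\sqrt{\lambda_i/\lambda_l}-\sqrt{\lambda_l/\lambda_i}\big)\,g_ig_l .$$
The rotation preserves Haar measure, so the total derivative of $\mathbb EQ_{il}$ vanishes. That is,
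$$\mathbb E[Q_{ii}-Q_{ll}]=\mathbb E\Big[Q_{il}\sum\psi_{il}\Big].$$

The variables $\psi_{il}$ are centered and uncorrelated, with variances at most $4^j$. Sum the identity over all pairs and apply Lemma 7 to the off-diagonal block of $Q$, conditionally on $(U,\Theta)$. This gives $w_{j-1}\mathbb E\Delta\le4s2^j\sqrt t$. Hence
$$\mathbb E\Delta\le8s\sqrt t/w\le t/J .$$
By (8) and concavity of the logarithm,
$$\mathbb E\ln\det S_{j-1}-\mathbb E\ln\det S_j\le t\ln\frac{1+1/J}2\le t\Big(\frac1J-\ln2\Big).\tag{9}$$

Summing (9) over $j$ and using (7), we get
$$t\ln\frac{2^J}{24e}\le\mathbb E\ln\det S_J\le t\ln\Big(2^J\tau+\frac{\mathbb E|Z|^2}t\Big).$$
Since $1/(24e)\ge2\tau$, this proves (6).

*Step 4: comparison with the benchmark.* Given $(U,\Theta)$, the vector $a$ has covariance $\Sigma=\Theta\Theta^\top+U\operatorname{diag}(\lambda)U^\top$. A nonnegative quadratic form $f$ in centered Gaussians satisfies $\mathbb Ef^2\le3(\mathbb Ef)^2$. Using the factors $\Sigma^{1/2}$ and $I_t$ in Definition 3, together with Cauchy–Schwarz, we find
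$$\Gamma\le\sqrt3\,t\operatorname{tr}\Sigma^{1/2}\le\sqrt3\,t\big(\sqrt t\,|\Theta|+w(1+J/2)\big).$$
The second step is the triangle inequality for the nuclear norm of $[\Theta,\ U\operatorname{diag}(\lambda)^{1/2}]$.

Let $\rho=100\sqrt{t2^J}$. Since $mt^2\le w^3$, we have $\sqrt t\rho\le100w$. So on the event $|\Theta|\le\rho$,
$$\Gamma\le\Gamma_0:=\sqrt3\,tw(101+J/2)\lesssim tw .$$

Consider a mechanism with worst-case risk $\mathcal R$ on the rank-one class with $\Gamma\le1$. After rescaling, it has risk at most $\Gamma_0^2\mathcal R$ whenever $\Gamma\le\Gamma_0$. Let $\hat\Theta$ be the projection of its output onto the ball of radius $\rho$ in $\mathbb R^{w_J\times t}$. Then
$$\mathbb E|Z|^2\le2\Gamma_0^2\mathcal R+2\,\mathbb E|\bar X-\Theta|^2+4\,\mathbb E\big[|\Theta|^2\mathbf 1_{|\Theta|>\rho}\big].$$

Since $\mathbb E|\Theta|^2=t2^J$, the last term is at most $4\mathbb E|\Theta|^4/\rho^2\le0.0012\,t2^J$. For large $C_2$, the sampling error satisfies
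$$\mathbb E|\bar X-\Theta|^2\le\frac{3t(t2^J+2w)}N\le3t2^J\Big(C_2^{-1/3}+\frac{96}{C_2}\Big)\le0.001\,t2^J .$$
Now (6) yields $\Gamma_0^2\mathcal R\ge t2^J/1000$. Therefore
$$s^2\mathcal R\gtrsim\frac{s^2m}{tw^3}\gtrsim\frac{m\sqrt t}s .\qquad\square$$

The model in this proof is multi-output linear regression. Thus (6) is also a lower bound for privately learning the weights $\Theta$ of a linear layer.

### 6.2 The Optimal Price

**Theorem 5 (Main theorem).** *Let $\epsilon\le1$, $s=N\epsilon\ge1$ and $0<\delta\le\epsilon/(100D)$. Let $\kappa^\star$ be given by (1).*

1. *For rank-one matrix records, $\kappa_1\approx\kappa^\star$ for all $m\ge n$ and all $s$.*
2. *For matrix records of arbitrary rank, $\kappa\approx\kappa^\star$ in the first, third and fourth ranges of (1).*
3. *For records of any fixed order $k$, $\ \kappa^\star\lesssim\kappa\lesssim\prod_j(1+d_j\sqrt n/s)$.*

*Proof.* *Upper bounds.* In the first range, output $0$. In the third and fourth ranges we have $s\ge n^{3/2}$, so Corollary 1 gives $\kappa\lesssim1+m\sqrt n/s$. Corollary 1 also gives the upper bound in part 3.

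In the second range, put $t^*=(s^3/m)^{2/7}\in[1,n]$ and apply Theorem 3 with $t=\lceil t^*\rceil$. Here $s\le m^{3/2}$, so $(t^*)^{3/2}\le s$. Moreover,
$$m\sqrt{t^*}/s=s^2/(t^*)^3=(m^{3/2}/s)^{4/7}\ge1 .$$

*Lower bounds.* In the first range, apply Theorem 4 to the shape $\lfloor s^3\rfloor\times1$ with $t=1$. In the second range take $t=\lfloor t^*\rfloor$, and in the third take $t=n$. In the fourth, use Lemma 6. Clearly $\kappa\ge\kappa_1$.

For tensors, index the columns of the hard instance by a box $[t_2]\times\dots\times[t_k]$ with $t_j\le d_j$. Increasing one side by one at most doubles the number of cells. So for every $t\le D/d_1$, some box has between $t/2$ and $t$ cells. The identity on a box is a Kronecker product, so the benchmark bound in Step 4 is unchanged. □

Part 3 locates the threshold for every order. The price is polylogarithmic when $s\ge m\sqrt n$. It is polynomially large when $s$ is polynomially smaller than $m\sqrt n$ and polynomially larger than $1$. For a cubic tensor with $D$ entries, the threshold is $D^{3/(2k)}$.

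## 7 Comparison with Other Mechanisms

### 7.1 Comparison with Flattening

Call a mechanism *flattening* if it is equivariant under all orthogonal maps of $\mathbb R^{mn}$. Such a mechanism may adapt to the data in any way, but it treats each record as a vector with no preferred basis.

**Theorem 6.** *If the infimum defining $\kappa$ for matrices is restricted to flattening mechanisms, the price is $\gtrsim\min\{s^2,1+mn/s\}$.*

*Proof.* Let $P$ be a regular law on $mn\times1$ records with benchmark at most $1$. Choose $M\succ0$ of trace one with $\mathbb EX^\top M^{-1}X\le2$. Its $l$-th largest eigenvalue is at most $1/l$.

For every $l\le mn$, at least $l$ cells $(i,j)\in[m]\times[n]$ satisfy $ij\le2l$. If $l\le m$, take the first $l$ cells of the first column. Otherwise take the first $\lceil l/m\rceil$ columns.

We can therefore map the eigenvectors of $M$ to the cells, in increasing order of $ij$, so that
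$$M\preceq2\operatorname{diag}(1/i)\otimes\operatorname{diag}(1/j).$$
After this rotation, $P$ is a regular law on $m\times n$ matrices with $\Gamma^2\le4(1+\ln m)(1+\ln n)$. A flattening mechanism has the same risk before and after the rotation. Theorem 5 for the shape $mn\times1$ completes the proof. □

At $s=m\sqrt n$, every flattening mechanism thus loses a factor $\sqrt n$ to Algorithm 1 in worst-case squared error.

### 7.2 Comparison with Fixed Noise Directions

Table 2 lists the prices up to logarithmic factors. I.i.d. noise needs $s$ of order $\sqrt{mn}$ to beat the trivial answer $0$. For rank-one records, our mechanisms do so once $s$ exceeds order $m^{1/3}$, however many columns there are.

**TABLE 2: Comparison of Theoretical Errors**

| Method | Knows the directions | Records | Price |
|---|---|---|---|
| Best-tuned MGM | yes | any rank | $1$ |
| I.i.d. Gaussian | no | any rank | $mn$ |
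| Any flattening mechanism | no | any rank | at least $\min\{s^2,1+mn/s\}$ |
| Algorithm 1 | no | any rank | at most $(1+m\sqrt n/s)(1+n^{3/2}/s)$ |
| Optimal mechanism (Theorem 5) | no | rank one | $\kappa^\star$ |

## 8 Conclusion

The best row and column noise directions can be exploited without public data once $N\epsilon$ reaches $m\sqrt n$. This threshold is optimal, and it is a factor $\sqrt n$ below what flattening allows. For rank-one records, (1) gives the optimal price at every sample size.

The results are theoretical, and we have not optimized constants or logarithms. Privacy holds for all datasets, while utility assumes i.i.d. regular records and one scalar bound on their scale. For matrices of unrestricted rank, the exact price in the second range of (1) remains open, as does the exact price below the threshold for higher-order tensors.

## References

[1] J. Yang, L. Xiang, J. Yu, X. Wang, B. Guo, Z. Li, and B. Li, "Matrix Gaussian mechanisms for differentially-private learning," *IEEE Trans. Mobile Computing*, DOI 10.1109/TMC.2021.3093316.

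[2] T. Chanyaswad, A. Dytso, H. V. Poor, and P. Mittal, "MVG mechanism: Differential privacy under matrix-valued query," *CCS*, 2018.

[3] J. Yang *et al.*, "Improved matrix Gaussian mechanism for differential privacy," arXiv:2104.14808.

[4] C. Li, G. Miklau, M. Hay, A. McGregor, and V. Rastogi, "The matrix mechanism: Optimizing linear counting queries under differential privacy," *VLDB Journal*, 2015.

[5] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," arXiv:2301.13850.

[6] M. Aumüller, C. J. Lebeda, B. Nelson, and R. Pagh, "PLAN: Variance-aware private mean estimation," *PoPETs*, 2024.

[7] Y. Dagan, M. I. Jordan, X. Yang, L. Zakynthinou, and N. Zhivotovskiy, "Dimension-free private mean estimation for anisotropic distributions," arXiv:2411.00775.

[8] G. Brown, M. Gaboardi, A. Smith, J. Ullman, and L. Zakynthinou, "Covariance-aware private mean estimation without private covariance estimation," arXiv:2106.13329.

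[9] G. Brown, S. B. Hopkins, and A. Smith, "Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions," arXiv:2301.12250.

[10] R. Kuditipudi, J. Duchi, and S. Haque, "A pretty fast algorithm for adaptive private mean estimation," *COLT*, 2023.

[11] D. Alabi, P. K. Kothari, P. Tankala, P. Venkat, and F. Zhang, "Privately estimating a Gaussian: Efficient, robust and optimal," arXiv:2212.08018.

[12] C. Dwork and J. Lei, "Differential privacy and robust statistics," *STOC*, 2009.

[13] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Trans. Signal Processing*, 2012.

[14] O. Bousquet and A. Elisseeff, "Stability and generalization," *JMLR*, 2002.

[15] M. Reimherr, K. Bharath, and C. Soto, "Differential privacy over Riemannian manifolds," *NeurIPS*, 2021.

[16] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, "Practical sketching algorithms for low-rank matrix approximation," *SIAM J. Matrix Anal. Appl.*, 2017.

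[17] J. Upadhyay, "The price of privacy for low-rank factorization," *NeurIPS*, 2018.

[18] M. Abadi *et al.*, "Deep learning with differential privacy," *CCS*, 2016.

[19] A. Gilani, N. Tasnim, L. Sankar, and O. Kosut, "GeoClip: Geometry-aware clipping for differentially private SGD," arXiv:2506.06549.

[20] M. Molina Van den Bosch *et al.*, "DP-KFC: Data-free preconditioning for privacy-preserving deep learning," arXiv:2605.13418.

[21] P. Li *et al.*, "Differentially private natural gradient descent," arXiv:2607.05866.

[22] W. Dong, Y. Liang, and K. Yi, "Differentially private covariance revisited," *NeurIPS*, 2022.

[23] G. Kamath, A. Mouzakis, and V. Singhal, "New lower bounds for private estimation and a generalized fingerprinting lemma," *NeurIPS*, 2022.

[24] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *STOC*, 2014.

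[25] T. T. Cai, Y. Wang, and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," arXiv:2303.07152.

[26] V. S. Portella and N. Harvey, "Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes," arXiv:2404.17714.

[27] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997, Ch. 5.

[28] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001, Thm. II.13.

[29] R. Bhatia, *Positive Definite Matrices*. Princeton University Press, 2007.
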